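# White Noise and a Phase Transition in the Uniform Error of LowLAD Derivative Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The LowLAD estimator of Wang, Yu, Lin and Tong (2019) estimates a derivative from $k$ symmetric differences, and its variant RLowLAD uses all differences in the same window. At a single point their asymptotic variances differ by the factor $3/2$. We ask how they compare as curves. We consider the interior points of an equidistant design of size $n$, a five times continuously differentiable regression function, iid errors whose density has bounded variation, and $k=n^{\gamma+o(1)}$ with $0<\gamma\le10/11$.

We show that LowLAD is asymptotically RLowLAD plus independent white noise, which carries one third of the variance for every such error density. We then derive the limit law of the maximal deviation of LowLAD, with explicit constants. It has a phase transition at $k=n^{1/3}$, and we also describe the critical window. At the pointwise optimal order $k\asymp n^{10/11}$, the uniform error of LowLAD is asymptotically $1+\sqrt5$ times that of RLowLAD. With undersmoothing, a simultaneous band of the classical width has coverage tending to zero, and we give an asymptotically exact replacement. Finally, an average of $L=n^{o(1)}$ adjacent LowLAD estimates has the same maximal deviation law as RLowLAD if and only if $L/(\log n)^2\to\infty$.

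**Keywords:** differenced method, generalized random energy model, LowLAD, maximal deviation, nugget effect, simultaneous confidence band

## 1. Introduction

An estimated derivative is usually read as a whole curve. One looks for the places where it peaks or changes sign, and such conclusions depend on the uniform error of the estimator.

Differenced estimators of derivatives were developed in a least squares framework by Charnigo et al. (2011), De Brabanter et al. (2013) and Wang and Lin (2015). Wang et al. (2019) made them robust. Their locally weighted least absolute deviation (LowLAD) estimator runs an $L_1$ regression on $k$ symmetric differences. Its random difference version (RLowLAD) uses all $k(2k-1)$ differences in the window. They proved pointwise limit theorems, in which the two estimators have the same bias and variances in the ratio $3:2$. They also saw that LowLAD oscillates more in simulations, and attributed this to its larger variance.

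The uniform error of other smoothers is well understood. The theory of Bickel and Rosenblatt (1973) was extended to M-smoothers by Härdle (1989) and to quantile smoothers by Härdle and Song (2010). In these results the standardized error is close to a Gaussian process that is continuous on the scale of the bandwidth. Its maximum is about $\sqrt{2\log(n/k)}$, so the uniform error is determined to first order by the pointwise variance.

In this paper, we show that LowLAD does not follow this pattern. When its window moves by one design point, almost all observations stay in the window, but each of them receives a new partner. A linear method does not notice this, whereas an $L_1$ method does. The result is a white noise component in the estimated curve. The extremes of the curve are then governed by two scales: about $n/k$ windows, and about $k$ independent perturbations within each window.

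The closest probabilistic model is the two-level generalized random energy model (Derrida, 1985; Bovier and Kurkova, 2004), which has the same leading order and the same type of phase transition. Its first level is constant on blocks. Ours is a continuous, locally Brownian process, and this changes the logarithmic corrections and the constant. In particular, an exponential integral replaces the supremum in Pickands' constant. A similar effect of a nugget appears in the max-stable model of Reich and Shaby (2012). Our covariance has a plateau followed by a cutoff, so it also differs from the slowly decaying covariances of Mittal and Ylvisaker (1975) and Li and Muirhead (2026).

Several of our tools are established ones. It is known that the degenerate part of an incomplete U-statistic can survive in the limit (Janson, 1984; Chen and Kato, 2019). General high-dimensional Gaussian approximations for U-statistics are given by Imai and Koike (2025) and Imai (2025), and we prove the case we need by the same exchangeable pair method. We weight exceedances by the inverse size of their cluster, an idea found in Berman (1982) and Dieker and Yakir (2014). To our knowledge, the white noise in LowLAD, the resulting limit law and its statistical consequences are new.

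Section 2 gives the decomposition. Section 3 gives the law of the maximal deviation and applies it to efficiency and to confidence bands. Section 4 determines how much averaging removes the noise, and Section 5 concludes. The proofs are in four appendices.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The variable $\mathcal G$ has distribution function $\exp(-e^{-z})$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Joint Behavior of the First-Order Derivative Estimates

### 2.1. Motivation

Let $Y_i=m(x_i)+\epsilon_i$ with $x_i=i/n$, $1\le i\le n$. We assume the following.

- **(A1)** The function $m$ is five times continuously differentiable on $[0,1]$.
- **(A2)** The $\epsilon_i$ are iid with distribution function $F$ and a density $f$ of bounded variation.
- **(A3)** $\log k/\log n\to\gamma\in(0,10/11]$.

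No moment or symmetry condition is imposed. The density $g$ of $(\epsilon_1-\epsilon_2)/2$ is symmetric, and (A2) makes it Lipschitz. Write $g_0=g(0)=2\int f^2$.

Put $h=k/n$, $t_j=j/k$ and $I_n=\{k+1,\dots,n-k\}$. For $i\in I_n$, the LowLAD estimate of $m'(x_i)$ is $\hat m_i=\hat\theta_1/h$, where $\hat\theta$ minimizes
$$\sum_{j=1}^k\Big|\frac{Y_{i+j}-Y_{i-j}}2-\theta_1t_j-\theta_3t_j^3\Big|.$$
The RLowLAD estimate $\hat m_i^R$ is defined in the same way from
$$\sum_{l<j,\ \ 0<|j|,|l|\le k}\Big|Y_{i+j}-Y_{i+l}-\sum_{q=1}^4\theta_q(t_j^q-t_l^q)\Big|.$$
Any measurable choice of minimizer is allowed.

Let $\kappa_1,\dots,\kappa_k$ be the weights that give the first coefficient in a least squares regression on $(t_j,t_j^3)$. Inverting the $2\times2$ Gram matrix gives
$$b_j:=\sqrt{4k/75}\,\kappa_j=k^{-1/2}\{K(t_j)+O(1/k)\},\qquad K(t)=\tfrac{\sqrt3}2(5t-7t^3)\,1(|t|\le1),$$
where $\int_0^1K^2=1$. We center both estimators at
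$$\mu_i=\frac1h\sum_{j=1}^k\kappa_j\frac{m(x_{i+j})-m(x_{i-j})}2=m'(x_i)-\frac{m^{(5)}(x_i)}{504}h^4+o(h^4),\tag{1}$$
where Taylor's theorem makes the remainder uniform in $i$. We scale both by the asymptotic standard deviation of LowLAD:
$$s_n^2=\frac{75n^2}{16g_0^2k^3},\qquad T_i=\frac{\hat m_i-\mu_i}{s_n},\qquad T_i^R=\frac{\hat m_i^R-\mu_i}{s_n}.$$

The leading term of $T_i$ is $\sum_jb_j\operatorname{sign}(\epsilon_{i+j}-\epsilon_{i-j})$. With $U_t=2F(\epsilon_t)-1$, Hoeffding's decomposition reads
$$\operatorname{sign}(\epsilon_s-\epsilon_t)=U_s-U_t+r_{st}.$$
Here $r_{st}$ has conditional mean zero given either error, and $\mathrm EU_t^2=\mathrm Er_{st}^2=1/3$. The leading term is therefore $A_i+D_i$, where
$$A_i=\sum_{j=1}^kb_j(U_{i+j}-U_{i-j}),\qquad D_i=\sum_{j=1}^kb_j\,r_{i+j,i-j}.$$
The sequence $A_i$ is an ordinary moving average. A pair of indices determines its midpoint, so no pair occurs in two different $D_i$. Hence the $D_i$ are exactly uncorrelated, even at adjacent design points.

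### 2.2. The White Noise Decomposition

Let $X$ be a continuous, centered, stationary Gaussian process with covariance
$$\rho(t)=\tfrac12\int K(s)K(s+t)\,ds.$$
The kernel $K$ has two jumps of size $\sqrt3$ and is otherwise Lipschitz. Hence
$$\rho(t)=1-\tfrac32|t|+O(t^2),\qquad |\rho(t)|<1\ \ (t\ne0),\qquad\rho(t)=0\ \ (|t|\ge2).\tag{2}$$
Let $\xi_i$ be iid standard normal variables independent of $X$, and put
$$X_i=X(i/k),\qquad Z_i=\sigma_1X_i+\sigma_2\xi_i,\qquad\sigma_1^2=\tfrac23,\quad\sigma_2^2=\tfrac13.$$

**Theorem 1** *Assume (A1)–(A3).*

*(i) With probability $1-O(1/n)$,*
$$\max_{i\in I_n}|T_i-A_i-D_i|+\max_{i\in I_n}|T_i^R-A_i|\le k^{-1/8+o(1)}.$$

*(ii) Uniformly over all rectangles $\mathcal R\subset\mathbb R^{3|I_n|}$,*
$$\Big|P\big\{(T_i,T_i^R,T_i-T_i^R)_{i\in I_n}\in\mathcal R\big\}-P\big\{(Z_i,\sigma_1X_i,\sigma_2\xi_i)_{i\in I_n}\in\mathcal R\big\}\Big|\le k^{-1/8+o(1)}.$$

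Thus all of the excess variance of LowLAD over RLowLAD is white noise. Two adjacent LowLAD estimates have limiting correlation $2/3$, although their windows almost coincide.

## 3. The Maximal Deviation

### 3.1. Limit Law and Phase Transition

Define $M_n=\max_{i\in I_n}|T_i|$ and $M_n^R=\max_{i\in I_n}|T_i^R|$. Put
$$\ell_1=\log(n/k),\quad\ell_2=\log k,\quad\Delta_n=\sqrt{\log n}-\sqrt{3\log k},\quad a_n=\sqrt{\frac{\ell_1}{2\ell_2}},$$
$$d_n^R=2\ell_1+\log\big(3\sqrt{\ell_1/\pi}\big),\qquad\mathcal C(a)=\frac{a^{2a}\,\Gamma(1-a)}{\Gamma(1+a)}\quad(0<a<1).$$

**Theorem 2** *Assume (A1)–(A3).*

*(i) If $\Delta_n\to\Delta\in(-\infty,\infty]$, in particular if $\gamma<1/3$, then*
$$\sqrt{2\log n}\,M_n-2\log n+\tfrac12\log(\pi\log n)-\log\Phi(\Delta)\ \xrightarrow{d}\ \mathcal G.$$

*(ii) If $\Delta_n\to-\infty$, in particular if $\gamma>1/3$, then*
$$\sqrt{3\ell_1}\,M_n-d_n^R-\sqrt{2\ell_1\ell_2}+a_n\log\big(6\ell_1\sqrt{\pi\ell_2}\big)-\log\mathcal C(a_n)\ \xrightarrow{d}\ \mathcal G.$$

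*(iii) For RLowLAD, $\sqrt{3\ell_1}\,M_n^R-d_n^R\xrightarrow{d}\mathcal G$.*

Every sequence $k$ satisfying (A3) has a subsequence covered by (i) or (ii).

Below $k=n^{1/3}$, the maximum behaves as if all the estimates were independent, although each window overlaps about $4k$ others. At $k\sim n^{1/3}$ it behaves like the maximum of $n/2$ independent estimates. Above the threshold,
$$M_n=\sigma_1\sqrt{2\ell_1}+\sigma_2\sqrt{2\ell_2}+o_p(1).$$
Informally, the continuous component first reaches one of its highest peaks, and the white noise then has about $k$ attempts to go higher.

### 3.2. Comparison with RLowLAD

Let $E_n=\max_{i\in I_n}|\hat m_i-m'(x_i)|$, and define $E_n^R$ likewise. These errors include the bias.

**Corollary 3** *Assume (A1)–(A3).*

*(i) If $k=O(n^{10/11})$, then $E_n/E_n^R$ converges in probability to*
$$r(\gamma)=\begin{cases}\sqrt{3/\{2(1-\gamma)\}},&\gamma\le1/3,\\[2pt]1+\sqrt{\gamma/\{2(1-\gamma)\}},&\gamma\ge1/3.\end{cases}$$
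*In particular, $r(10/11)=1+\sqrt5$.*

*(ii) If $k\sim c\,n^{10/11}(\log n)^{1/11}$ for a constant $c>0$, then*
$$\Big(\frac n{\log n}\Big)^{4/11}E_n\ \xrightarrow{p}\ \frac{c^4\|m^{(5)}\|_\infty}{504}+\frac{5(1+\sqrt5)}{2\sqrt{11}\,g_0\,c^{3/2}}.$$
*The same holds for $E_n^R$ with $1+\sqrt5$ replaced by $1$. If $m^{(5)}\not\equiv0$, the minima over $c$ of the two limits are in the ratio $(1+\sqrt5)^{8/11}\approx2.35$.*

| $\gamma$ | $1/3$ | $1/2$ | $2/3$ | $4/5$ | $10/11$ |
|---|---|---|---|---|---|
| Pointwise standard deviation | 1.22 | 1.22 | 1.22 | 1.22 | 1.22 |
| Uniform error | 1.50 | 1.71 | 2.00 | 2.41 | 3.24 |

Table 1: Limiting ratios of LowLAD to RLowLAD for the same $k=O(n^{10/11})$.

Part (ii) shows that tuning each estimator separately does not close the gap. To match RLowLAD in pointwise mean square error, LowLAD needs $1.5$ times as many observations. To match it in uniform error, it needs asymptotically $(1+\sqrt5)^2\approx10.47$ times as many.

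### 3.3. Simultaneous Confidence Bands

Let $\hat s_n$ be $s_n$ with $g_0$ replaced by
$$\hat g_0=\frac{n^{1/3}}{2(n-1)}\,\#\{i<n:|Y_{i+1}-Y_i|\le2n^{-1/3}\}.$$
For $\alpha\in(0,1)$, let $c_n(\alpha)$ be the $(1-\alpha)$-quantile of $\max_{i\in I_n}|Z_i|$. It depends only on $n$, $k$ and $\alpha$, and can be simulated.

**Corollary 4** *Assume (A1)–(A3) and $k^{11}\log n/n^{10}\to0$. Then*
$$P\{|\hat m_i-m'(x_i)|\le\hat s_nc_n(\alpha)\text{ for all }i\in I_n\}\to1-\alpha.$$
*The same holds with the critical value obtained from the applicable part of Theorem 2. With a classical critical value $(1+o(1))\sqrt{2\log(n/k)}$, the coverage tends to zero.*

## 4. LowLAD with Local Averaging

Wang et al. (2019) suggest either interpolating or smoothing the pointwise estimates. Interpolation retains the white noise. We now determine how much smoothing removes it.

For odd $L$, define
$$\bar m_i=\frac1L\sum_{|l|\le(L-1)/2}\hat m_{i+l},\qquad\bar M_n=\max_{i\in I_n'}\frac{|\bar m_i-\mu_i|}{s_n},$$
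where $I_n'$ is the set of $i$ for which all the indices $i+l$ lie in $I_n$.

**Theorem 5** *Assume (A1)–(A3) and $\log L=o(\log n)$.*

*(i) For any $i=i_n\in I_n'$,*
$$\frac{\bar m_i-\mu_i}{s_n\sqrt{2/3+1/(3L)}}\xrightarrow{d}N(0,1).$$

*(ii) If $L/(\log n)^2\to\lambda\in(0,\infty]$, then*
$$\sqrt{3\ell_1}\,\bar M_n-d_n^R\ \xrightarrow{d}\ \mathcal G+\sqrt{2\gamma(1-\gamma)/\lambda}.$$
*If $L/(\log n)^2\to0$, the left side tends to $+\infty$ in probability. Hence $\bar M_n$ obeys the limit law of $M_n^R$ if and only if $L/(\log n)^2\to\infty$.*

Any such $L\to\infty$ therefore recovers the pointwise efficiency of RLowLAD, and $L\gg(\log n)^2$ also recovers its maximal deviation law. Each regression still has only $k$ terms, and the averaging costs $O(n)$ operations in total.

## 5. Conclusion and Extensions

Under (A1)–(A3), and at interior design points, we have established the following.

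1. LowLAD is asymptotically RLowLAD plus independent white noise.
2. Its maximal deviation has an explicit Gumbel law with a phase transition at $k=n^{1/3}$. Pointwise efficiency substantially understates its loss in uniform error.
3. A moving average of length just above $(\log n)^2$ removes this loss, and the order $(\log n)^2$ is sharp.

The results are asymptotic, and we report no simulations. Gumbel limits are typically approached slowly, so the simulated critical value $c_n(\alpha)$ is the natural choice in practice.

The mechanism requires only a nonlinear score and a pairing that moves with the evaluation point. We expect it for other robust losses on symmetric differences and for the second-order LowLAD estimator, with the transition at $k=n^{\tau}$ when the white noise carries a fraction $\tau$ of the variance. We have not proved these extensions.

## Appendix A. Proof of Theorem 1

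**Proof of Theorem 1(i)** Both estimators regress $(Y_{i+j}-Y_{i+l})/2$ on a vector $z_e$ over a set $\mathcal E$ of pairs $e=(j,l)$.

- For LowLAD, $l=-j$ and $z_e=(t_j,t_j^3)^T$.
- For RLowLAD, all pairs are used and $z_e=\frac12(t_j^q-t_l^q)_{q=1}^4$.

In both cases the $z_e$ are bounded, and $\Sigma_k=|\mathcal E|^{-1}\sum_ez_ez_e^T$ has a positive definite limit. Moreover, $\mathcal E$ splits into either $1$ or $2k-1$ matchings, each consisting of $k$ disjoint pairs. Within a matching, the errors $\zeta_e=(\epsilon_{i+j}-\epsilon_{i+l})/2$ are iid with density $g$.

For any numbers $y_j$, the first least squares coefficient of $(y_j-y_l)/2$ on $z_e$ is, in both designs,
$$\sum_{j=1}^k\kappa_j(y_j-y_{-j})/2.\tag{3}$$
Indeed, least squares on all differences is least squares with an intercept, and odd and even powers are orthogonal on a symmetric design.

Let $\theta^\circ$ and $\delta_e$ be the least squares coefficients and residuals for the noiseless data. Then $\theta_1^\circ=h\mu_i$ and $\sum_ez_e\delta_e=0$, and Taylor's theorem gives $\max_e|\delta_e|=O(h^5)$. By (A3),
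$$\eta:=\max\{h^5,\sqrt{\log n/k}\}=k^{-1/2+o(1)}.$$

We use a convexity argument in the manner of Pollard (1991). The vector $\hat\theta-\theta^\circ$ minimizes the convex function
$$\mathcal L(\theta)=\frac1{|\mathcal E|}\sum_e\big\{|\zeta_e+\delta_e-z_e^T\theta|-|\zeta_e+\delta_e|\big\}=\mathcal Q(\theta)-\theta^TS,$$
where
$$S=\frac1{|\mathcal E|}\sum_ez_e\operatorname{sign}\zeta_e,\qquad\mathcal Q(\theta)=-\frac1{|\mathcal E|}\sum_e\int_0^{z_e^T\theta}\{\operatorname{sign}(\zeta_e+\delta_e-s)-\operatorname{sign}\zeta_e\}\,ds.$$
Apply Hoeffding's inequality to each matching and take a union bound. With probability $1-O(1/n)$, the vector $\theta^*=\Sigma_k^{-1}S/(2g_0)$ satisfies $\|\theta^*\|\le C_1\eta$ for all $i$.

Now let $\|\theta\|\le(C_1+1)\eta$. We have $\mathrm E\operatorname{sign}(\zeta_e+x)=2g_0x+O(x^2)$ and $\sum_e z_e\delta_e=0$, so
$$\mathrm E\mathcal Q(\theta)=g_0\theta^T\Sigma_k\theta+O(\eta^3).$$
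Each summand of $\mathcal Q$ is at most $C\eta\,1(|\zeta_e|\le C\eta)$ in absolute value, and hence has variance $O(\eta^3)$. By Bernstein's inequality, its average over a matching deviates from the mean by at most
$$C\big\{\sqrt{\eta^3\log n/k}+\eta\log n/k\big\}=O(\eta^{5/2}),$$
except with probability smaller than any prescribed power of $1/n$. The function $\mathcal Q$ is Lipschitz with a bounded constant. A union bound over $i$, the matchings and an $\eta^3$-net of the ball therefore gives, with probability $1-O(1/n)$,
$$\mathcal L(\theta)=g_0(\theta-\theta^*)^T\Sigma_k(\theta-\theta^*)-g_0\theta^{*T}\Sigma_k\theta^*+O(\eta^{5/2}),$$
uniformly over the ball and over $i$.

For large $C_2$, it follows that $\mathcal L>\mathcal L(\theta^*)$ on the sphere $\|\theta-\theta^*\|=C_2\eta^{5/4}$. By convexity, every minimizer lies inside this sphere. Dividing by $hs_n\asymp k^{-1/2}$ gives an error of $k^{-1/8+o(1)}$.

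For LowLAD, $\theta_1^*/(hs_n)=A_i+D_i$ exactly. For RLowLAD, (3) shows that the terms $U_{i+j}-U_{i+l}$ contribute exactly $A_i$. It remains to bound $|\mathcal E|^{-1}\sum_ez_er_{i+j,i+l}$.

Expand the $2q$-th moment of a coordinate of this sum. A term vanishes unless every index in it occurs at least twice, so only $O(k^{2q})$ terms remain. Since $|\mathcal E|\asymp k^2$, the moment is $O(k^{-2q})$. Markov's inequality with $q>5/\gamma$ bounds the sum by $k^{-3/4}$ for all $i$, with probability $1-O(1/n)$. After scaling, this is $O(k^{-1/4})$. ■

We use Nazarov's inequality in the following form (Chernozhukov et al., 2017). If $V^*$ is a centered Gaussian vector in $\mathbb R^N$ with all variances at least $1/4$, then for all $y\in\mathbb R^N$ and $\delta>0$,
$$P(V^*\le y+\delta)-P(V^*\le y)\le2\delta\big(\sqrt{2\log N}+2\big).\tag{4}$$

**Proposition 6** *Let $\Pi$ be a deterministic matrix with $N\le6n$ rows, each of $\ell^1$-norm at most $2$. Put $V=\Pi(A,D)$ and $V^*=\Pi(\sigma_1X,\sigma_2\xi)$, where the four vectors are indexed by $I_n$. If all coordinates of $V^*$ have variance at least $1/4$, then*
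$$\sup_y|P(V\le y)-P(V^*\le y)|\le Ck^{-1/8}(\log n)^{3/2}.$$

**Proof of Proposition 6** Extend $b_j$ to an odd sequence vanishing for $|j|>k$. By Riemann sums, uniformly in the indices,
$$\operatorname{Cov}(A_i,A_{i+l})=\tfrac13\sum_jb_jb_{j-l}=\sigma_1^2\rho(l/k)+O(1/k).$$
Also $\operatorname{Cov}(A_i,D_{i'})=0$ and $\operatorname{Cov}(D_i,D_{i'})=\{\sigma_2^2+O(1/k)\}1(i=i')$. Thus the covariances of $V$ and $V^*$ differ entrywise by $O(1/k)$.

Let $\nabla_t$ denote the change produced by replacing $\epsilon_t$ with an independent copy $\epsilon_t'$. Then
$$\sum_t\mathrm E(\nabla_tA_i\mid\epsilon)=-A_i,\qquad\sum_t\mathrm E(\nabla_tD_i\mid\epsilon)=-2D_i.$$
With $\tilde V=\Pi(A,D/2)$, exchangeability gives, for any function $\psi$,
$$\mathrm E\{V_p\psi(V)\}=\tfrac12\sum_t\mathrm E\{\nabla_t\tilde V_p\,\nabla_t\psi(V)\}.\tag{5}$$
We also have the deterministic bounds $|\nabla_tV_p|\le Ck^{-1/2}$ and $\sum_t|\nabla_t\tilde V_p|\le Ck^{1/2}$.

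Put $\Omega_{pq}=\frac12\sum_t\nabla_t\tilde V_p\nabla_tV_q$. By (5), its mean is $\operatorname{Cov}(V_p,V_q)$. Consider the corresponding sum for two coordinates of $(A,D)$ with centers $i$ and $i'$. It has at most $2k$ nonzero terms, each of size $O(1/k)$. The $t$-th term depends only on the variables at the sites $t$, $2i-t$ and $2i'-t$. The sum thus depends on $O(k)$ sites, and each site enters at most three terms. The bounded differences inequality, a union bound and bilinearity give
$$\mathrm E\max_{p,q}|\Omega_{pq}-\operatorname{Cov}(V_p^*,V_q^*)|\le C\sqrt{\log n/k}.\tag{6}$$

We smooth the indicator as in Chernozhukov et al. (2013). Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. With $\lambda=k^{1/8}$, put
$$\Psi(z)=\chi\Big(\log\frac1N\sum_pe^{\lambda(z_p-y_p)}\Big),\qquad\omega_p(z)=\frac{e^{\lambda(z_p-y_p)}}{\sum_qe^{\lambda(z_q-y_q)}}.$$
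Then $1(z\le y)\le\Psi(z)\le1\{z\le y+(1+\log N)/\lambda\}$. Direct differentiation gives
$$\sum_{p,q}|\partial_{pq}\Psi|\le C\lambda^2,\qquad\sum_{q,r}|\partial_{pqr}\Psi(z)|\le C\lambda^3\omega_p(z),\qquad\omega_p(z+e)\le e^{2\lambda\|e\|_\infty}\omega_p(z).$$

Take $V^*$ independent of the errors, and let $V_\tau=\sqrt\tau V+\sqrt{1-\tau}V^*$. Differentiate $\mathrm E\Psi(V_\tau)$ in $\tau$. Use Gaussian integration by parts for $V^*$, and (5) followed by a Taylor expansion for $V$. Since $\lambda\|\nabla_tV\|_\infty\to0$ and $\sum_p\omega_p=1$, we obtain
$$\frac d{d\tau}\mathrm E\Psi(V_\tau)=\frac12\sum_{p,q}\mathrm E\big[\partial_{pq}\Psi(V_\tau)\{\Omega_{pq}-\operatorname{Cov}(V_p^*,V_q^*)\}\big]+O(\lambda^3k^{-1}\cdot k^{1/2}).$$
By (6), the right side is $O(k^{-1/8})$. By (4), the smoothing costs $O\{(\log n)^{3/2}/\lambda\}$. ■

**Proof of Theorem 1(ii)** Apply Proposition 6 to the coordinates $\pm(A_i+D_i)$, $\pm A_i$ and $\pm D_i$. Inequality (4) absorbs the remainders in part (i). ■

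## Appendix B. Proof of Theorem 2

By Theorem 1(ii), it suffices to study the maxima of $|Z_i|$ and $\sigma_1|X_i|$.

By (2), $\rho\ge-\rho_*$ for some $\rho_*\in[0,1)$. Also, for each fixed $R>0$, we have $c|t|\le1-\rho(t)\le C|t|$ on $[-R,R]$. We use the Sudakov–Fernique and Borell inequalities (Adler and Taylor, 2007). Applied on intervals of length $2\delta$, they give, for $1/n\le\delta\le1$,
$$\sup\{|X(t)-X(t')|:t,t'\in[0,n],\ |t-t'|\le\delta\}=O_p\big(\sqrt{\delta\log n}\big).\tag{7}$$

We also use two classical results. First, under (2), the theorem of Pickands (1969) states that
$$P\Big(\sup_{[0,R]}X>x\Big)\sim\tfrac32R\,x\phi(x)\qquad(x\to\infty).\tag{8}$$
Second, let $B$ be a standard Brownian motion and $a>0$. The identity of Dufresne (1990) states that $\int_0^\infty e^{2(B_t-at)}dt$ has the law of $1/(2G_a)$, where $G_a$ is a gamma variable with shape $a$ and unit scale.

Let $W(s)=\sqrt2B(s)-|s|$, with $B$ a two-sided Brownian motion.

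**Lemma 7** *For $0<a<1$ and $I=\int_{\mathbb R}e^{W(s)/a}ds$,*
$$\int_{\mathbb R}e^{-y}\,\mathrm E\,\frac{1-\exp(-e^{y/a}I)}I\,dy=\mathcal C(a).$$

**Proof of Lemma 7** The substitution $x=e^{y/a}I$ turns the integral into $\Gamma(1-a)\,\mathrm EI^{a-1}$. By Dufresne's identity with $t=s/(2a^2)$, the variable $I$ has the law of $a^2(1/G_a+1/G_a')$, where $G_a'$ is an independent copy of $G_a$. Therefore
$$\mathrm EI^{a-1}=\frac{a^{2a-2}}{\Gamma(a)^2}\int_0^\infty\!\!\int_0^\infty(x+x')^{a-1}e^{-x-x'}dx\,dx'=\frac{a^{2a-2}\Gamma(1+a)}{\Gamma(a)^2}=\frac{a^{2a}}{\Gamma(1+a)}.\qquad■$$

**Lemma 8** *Fix $R>0$, and let $v\to\infty$ and $x/v\to1$. Condition on $X(0)=x$, and put $W_v(s)=v\{X(2s/(3v^2))-x\}$. Then:*

*(a) $W_v$ converges in distribution to $W$ in $C[-S,S]$, for every $S$.*

*(b) For some $c>0$,*
$$\lim_{S\to\infty}\limsup_{v\to\infty}P\big\{W_v(s)>-c|s|\text{ for some }S\le|s|\le\tfrac32Rv^2\big\}=0.$$

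*(c) $\sup_{|t|\le R}\{-X(t)\}\le\rho_*x+O_p(1)$.*

**Proof of Lemma 8** The conditioned process is $\rho(t)x+X^\circ(t)$, where $X^\circ$ has the unconditional law of $X(t)-\rho(t)X(0)$. This proves (c).

By (2), the mean of $W_v(s)$ tends to $-|s|$ locally uniformly, and its covariance tends to $|s|+|s'|-|s-s'|$. Its centered increments have variance at most $C|s-s'|$, which gives tightness and proves (a).

On the range in (b), the mean is at most $-2c|s|$ for some $c>0$. On $l\le|s|\le l+1$, the centered process has variance $O(l)$ and expected supremum $O(\sqrt l)$. By Borell's inequality, for large $l$ it exceeds $cl$ there with probability at most $e^{-c'l}$. Summing over $l$ proves (b). ■

**Proof of Theorem 2** Fix $z\in\mathbb R$. In each of the cases (i) and (ii), we choose a level $u$ at which the normalized statistic equals $z+o(1)$. We then show that, for every fixed $R>0$ and $\mathcal B=\{1,\dots,\lfloor Rk\rfloor\}$,
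$$P\Big(\max_{j\in\mathcal B}|Z_j|>u\Big)\sim\frac{Rk}n\,e^{-z}.\tag{9}$$

*Step 1: (9) suffices.* Divide $I_n$ into alternating blocks of lengths $\lfloor Rk\rfloor$ and $2k$, with one remainder block. The blocks of the first kind are independent. By (9), the probability that none of them contains an exceedance tends to $\exp\{-e^{-z}R/(R+2)\}$. The other blocks contain an exceedance with probability at most $2e^{-z}/(R+2)+o(1)$. Letting $R\to\infty$ gives $P(\max_{I_n}|Z_i|\le u)\to\exp(-e^{-z})$.

*Step 2: an exact identity.* Put
$$p(x)=\bar\Phi\Big(\frac{u-\sigma_1x}{\sigma_2}\Big),\qquad p_j=p(X_j)+p(-X_j),\qquad\Lambda^\pm=\sum_{j\in\mathcal B}p(\pm X_j),$$
and $\Lambda=\Lambda^++\Lambda^-$. Given $X$, the probability of an exceedance in $\mathcal B$ is $1-\prod_{j\in\mathcal B}(1-p_j)$. Write this probability as $\Lambda H$. Then
$$\frac{1-e^{-\Lambda}}\Lambda\le H\le\min\Big\{1,\ \frac1\Lambda,\ \frac{1-e^{-\Lambda}}\Lambda+\max_jp_j\Big\}.\tag{10}$$
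Since $H$ is unchanged by $X\mapsto-X$,
$$P\Big(\max_{j\in\mathcal B}|Z_j|>u\Big)=2\sum_{i\in\mathcal B}\mathrm E\{p(X_i)H\}=2|\mathcal B|\int\phi(x)p(x)\bar H(x)\,dx,\tag{11}$$
where $\bar H(x)=|\mathcal B|^{-1}\sum_{i\in\mathcal B}\mathrm E(H\mid X_i=x)$.

To find a limit of $\bar H$, we may discard the $o(k)$ indices within $k/\sqrt{\log n}$ of the ends of $\mathcal B$. It is then enough to treat an arbitrary sequence of the remaining indices $i$. In Lemma 8, recentered at $i/k$, the index $j$ corresponds to
$$s_j=(j-i)/\nu,\qquad\nu=2k/(3v^2).$$
Below we always have $v\asymp\sqrt{\log n}$. Hence $\nu\to\infty$, and for each fixed $S$, all $j$ with $|s_j|\le S$ eventually lie in $\mathcal B$.

Every value $x$ at which we take such a limit satisfies $x\asymp\sqrt{\log n}$ and $(u-\sigma_1x)/\sigma_2\ge\sqrt{2\ell_2}-O(1)$. Given $X_i=x$, Lemma 8(c) therefore yields
$$\Lambda^-\le|\mathcal B|\,\bar\Phi\big(\sqrt{2\ell_2}+c\sqrt{\log n}-O_p(1)\big)=o_p(1).\tag{12}$$

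*Step 3: case (i).* Choose $u$ so that $2n\bar\Phi(u)\Phi(\Delta)=e^{-z}$. Mills' ratio shows that this is the required level. It also gives
$$\sigma_2u=\sqrt{2\ell_2}+\sigma_1\Delta_n+o(1).$$
Substitute $x=\sigma_1u+\sigma_2y$. The function $\sigma_2\phi(x)p(x)/\bar\Phi(u)$ is a probability density in $y$. By Mills' ratio it converges pointwise to $\phi(y)$, and hence in $L^1$. For fixed $y$,
$$\frac{u-\sigma_1x}{\sigma_2}=\sqrt{2\ell_2}+\sigma_1(\Delta_n-y)+o(1).$$

Condition on $X_i=x$ and apply Lemma 8 with $v=x$. All $X_j$ in the block are at most $x+o_p(1)$, and at least $ck/\log n$ of them are at least $x-o_p(1)$. There are two cases.

- If $y<\Delta$, then for some $\varepsilon>0$, with probability tending to one, $\Lambda^+\le|\mathcal B|\bar\Phi(\sqrt{2\ell_2}+\varepsilon)\to0$.
- If $y>\Delta$, then for some $\varepsilon>0$, with probability tending to one, $\Lambda^+\ge(ck/\log n)\bar\Phi(\sqrt{2\ell_2}-\varepsilon)\to\infty$.

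By (10) and (12), $\bar H(x)\to1(y<\Delta)$ for $y\ne\Delta$. Thus (11) is asymptotic to $2|\mathcal B|\bar\Phi(u)\Phi(\Delta)$, which proves (9).

*Step 4: the level in case (ii).* Here $a_n\to a\in(0,1]$. Since $1-a_n^2=(3\ell_2-\log n)/(2\ell_2)$, the hypothesis gives $(1-a_n)\sqrt{\log n}\to\infty$. In particular, $\log\mathcal C(a_n)=O(\log\log n)$.

Define $v$ (the large root), $w$ and $u$ by
$$3\,\frac nk\,\mathcal C(a_n)\,v\phi(v)=e^{-z},\qquad\nu\bar\Phi(w)=1,\qquad u=\sigma_1v+\sigma_2w.$$
Solving the first two equations gives
$$v=\sqrt{2\ell_1}+\frac{\log\{3\,\mathcal C(a_n)\sqrt{\ell_1/\pi}\}+z+o(1)}{\sqrt{2\ell_1}},\qquad w=\sqrt{2\ell_2}-\frac{\log(6\ell_1\sqrt{\pi\ell_2})+o(1)}{\sqrt{2\ell_2}}.$$
Multiplying $u$ by $\sqrt{3\ell_1}$ confirms that it is the required level.

Put $q_n(y)=\nu p(v+y/v)=\bar\Phi(w-\sqrt2y/v)/\bar\Phi(w)$, and
$$\beta_n=\frac{\sqrt2\,\phi(w)}{v\,\bar\Phi(w)}=\frac1{a_n}+O\Big(\frac{\log\log n}{\log n}\Big).$$
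The second derivative of $\log\bar\Phi$ lies in $[-1,0]$. Hence, for all real $y$,
$$e^{\beta_ny-y^2/v^2}\le q_n(y)\le e^{\beta_ny}.\tag{13}$$
With $x=v+y/v$, expression (11) equals $3(|\mathcal B|/k)\,v\phi(v)J_n$, where
$$J_n=\int e^{-y-y^2/(2v^2)}\,q_n(y)\,\bar H(v+y/v)\,dy.$$
So (9) is equivalent to $J_n\sim\mathcal C(a_n)$.

Fix $y_0\ge0$. Since $\sum_ip(X_i)H\le1$, the range $y>y_0$ contributes at most $2P(\sup_{[0,R]}X>v+y_0/v)$ to (11). By (8),
$$\text{the contribution of }y>y_0\text{ to }J_n\text{ is at most }e^{-y_0}+o(1).\tag{14}$$

*Step 5: case (ii) with $a<1$.* Fix $y$ and condition on $X_i=v+y/v$. Then
$$\Lambda^+=\frac1\nu\sum_{j\in\mathcal B}q_n\{y+W_v(s_j)\}.$$
By (13) and Lemma 8(a), the part of the sum with $|s_j|\le S$ converges in distribution to $e^{y/a}\int_{-S}^Se^{W(s)/a}ds$. By (13) and Lemma 8(b), the rest is negligible as $S\to\infty$. Hence $\Lambda^+\xrightarrow{d}e^{y/a}I$.

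The same bounds, with (12), give $\max_jp_j=o_p(1)$. By (10) and (12),
$$\bar H(v+y/v)\to\mathrm E\,\frac{1-\exp(-e^{y/a}I)}{e^{y/a}I}.$$
The integrand of $J_n$ is at most $e^{(\beta_n-1)y}$, and $\beta_n\to1/a>1$. We may therefore apply dominated convergence on $(-\infty,y_0]$. Letting $y_0\to\infty$ and using (14) and Lemma 7, we get $J_n\to\mathcal C(a)$.

*Step 6: case (ii) with $a=1$.* Put $\varepsilon_n=\beta_n-1$. Then
$$\varepsilon_n\sim1-a_n,\qquad\varepsilon_nv\to\infty,\qquad\mathcal C(a_n)\sim1/\varepsilon_n.$$
By (14), positive $y$ contribute $O(1)$ to $J_n$.

For negative $y$, write $y=y'/\varepsilon_n$ and fix $y'<0$. Then $y\to-\infty$ and $y/v\to0$. Given $X_i=v+y/v$, inequality (13) and Lemma 8 yield $\Lambda^+\le e^{\beta_ny}O_p(1)=o_p(1)$. Hence $\bar H(v+y/v)\to1$.

By (13), the integrand of $J_n$ is at most $e^{y'}$ and converges to it. Therefore
$$\varepsilon_nJ_n\to\int_{-\infty}^0e^{y'}dy'=1.$$
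This completes the proof of (ii).

*Step 7: case (iii).* If $X$ exceeds $x$ and also falls below $-x$ on $[0,R]$, then $\sup_{t,t'\in[0,R]}\{X(t)-X(t')\}>2x$. By Borell's inequality, this has probability at most $\exp\{-(1+o(1))x^2/(1+\rho_*)\}$, which is $o\{x\phi(x)\}$. So (8) gives
$$P\Big(\sup_{[0,R]}|X|>x\Big)\sim3Rx\phi(x).$$
Apply Step 1 in continuous time, with $3(n/k)x\phi(x)=e^{-z}$. By (7), passing to the grid changes the supremum by $o_p(1/\sqrt{\log n})$. Solving for $x$ gives (iii). ■

The same proof applies when $I_n$ is replaced by the design points in a fixed subinterval. Only $e^{-z}$ changes: it is multiplied by the length of that subinterval.

## Appendix C. Proofs of Corollaries 3 and 4

**Proof of Corollary 3** By Theorem 2, $M_n^R/(2\sqrt{\ell_1/3})\to1$ and $M_n/(2\sqrt{\ell_1/3})\to r(\gamma)$ in probability. At $\gamma=1/3$ we argue along subsequences, and both regimes give $3/2$. By (1),
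$$\max_i|\mu_i-m'(x_i)|/s_n=O\{(k^{11}/n^{10})^{1/2}\}.\tag{15}$$
In part (i) this is bounded, while both maxima diverge. This proves (i).

For (ii), the upper bound follows from (1) and the triangle inequality. If $m^{(5)}\equiv0$, so does the lower bound.

Otherwise, take an interval on which $m^{(5)}$ has constant sign and $|m^{(5)}|\ge\|m^{(5)}\|_\infty-\varepsilon$. Choose $q$ separated subintervals of it. By the remark ending Appendix B, the maximum of $|Z_i|$ on each of them is $(1+o_p(1))\,r(\gamma)\,2\sqrt{\ell_1/3}$.

These maxima are independent for large $n$, and $Z$ is symmetric. So with probability $1-2^{-q}$, at least one of them is attained with the sign of the bias. Theorem 1(ii) transfers the resulting one-sided bound to $T_i$. Letting $q\to\infty$ and $\varepsilon\to0$ gives the lower bound.

The argument for RLowLAD is identical. Finally, for positive $C_1$ and $C_2$, the minimum over $c$ of $C_1c^4+C_2c^{-3/2}$ is proportional to $C_1^{3/11}C_2^{8/11}$. ■

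**Proof of Corollary 4** Since $g$ and $m$ are Lipschitz, $\mathrm E\hat g_0=g_0+O(n^{-1/3})$. The indicators in $\hat g_0$ are 1-dependent, so $\operatorname{Var}\hat g_0=O(n^{-2/3})$. Together with (15), this gives
$$\max_i|\hat m_i-m'(x_i)|/\hat s_n=M_n+o_p\big(1/\sqrt{\log n}\big).$$
The first two claims follow from Theorem 1(ii), inequality (4) and Theorem 2. The last follows from
$$M_n/\sqrt{2\ell_1}\xrightarrow{p}\sqrt{2/3}\;r(\gamma)>1.\qquad■$$

## Appendix D. Proof of Theorem 5

Let a bar denote averaging over $L$ adjacent indices. From the definition of $\mu_i$, we have $|\mu_{i+1}-\mu_i|\le C/n$. Thus $\max_i|\bar\mu_i-\mu_i|/s_n$ is bounded by a negative power of $n$.

Averaging does not increase the $\ell^1$-norms of the rows in Proposition 6. That proposition, Theorem 1(i) and (4) therefore reduce both claims to the Gaussian sequence $\sigma_1\bar X_i+\sigma_2\bar\xi_i$. Its variance is $2/3+1/(3L)+o(1)$, which proves (i).

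For (ii), relation (7) allows us to replace $\bar X_i$ by $X_i$, again with an error bounded in probability by a negative power of $n$. Put
$$X^*=\max_{i\in I_n'}|X_i|,\qquad Z^*=\max_{i\in I_n'}|\sigma_1X_i+\sigma_2\bar\xi_i|.$$
By Step 7 of Appendix B, $\sqrt{3\ell_1}\,\sigma_1X^*-d_n^R\xrightarrow{d}\mathcal G$. Fix a small $\varepsilon>0$.

*Lower bound.* Condition on $X$, and take about $k^{1-\varepsilon}$ consecutive indices of $I_n'$ adjacent to the maximizer of $|X_i|$. By (7), $X$ varies over them by $O_p(k^{-\varepsilon/2}\sqrt{\log n})$, which is $o_p(\sqrt{\ell_2/L})$.

These indices contain $k^{1-\varepsilon+o(1)}$ centers with disjoint averaging windows. At those centers, the $\bar\xi_i$ are independent $N(0,1/L)$ variables. With probability tending to one, one of them has the sign of the peak and absolute value at least $\sqrt{2(1-2\varepsilon)\ell_2/L}$. Since $\varepsilon$ is arbitrary,
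$$Z^*\ge\sigma_1X^*+(1-o_p(1))\,\sigma_2\sqrt{2\ell_2/L}.\tag{16}$$

*Upper bound when $L\to\infty$.* Now $\max_i|\bar\xi_i|=o_p(\sqrt{\log n})$. With probability tending to one, $Z^*$ is therefore attained in
$$\mathcal J=\{i\in I_n':|X_i|\ge(1-\varepsilon)\sqrt{2\ell_1}\}.$$
We have $\mathrm E|\mathcal J|\le2ne^{-(1-\varepsilon)^2\ell_1}\le2kn^{2\varepsilon}$, so $|\mathcal J|\le kn^{3\varepsilon}$ with probability tending to one. A union bound conditional on $X$ then gives, with probability tending to one,
$$\max_{i\in\mathcal J}|\bar\xi_i|\le\sqrt{2(\ell_2+4\varepsilon\log n)/L}.$$
Combined with (16), this yields
$$Z^*=\sigma_1X^*+(1+o_p(1))\,\sigma_2\sqrt{2\ell_2/L}.$$

Finally,
$$\sqrt{3\ell_1}\,\sigma_2\sqrt{2\ell_2/L}=\sqrt{2\ell_1\ell_2/L}\to\sqrt{2\gamma(1-\gamma)/\lambda}.$$
This proves the limit for $\lambda\in(0,\infty]$, and (16) proves divergence for $\lambda=0$. The equivalence follows by passing to subsequences. ■
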